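# Momentum-Based Power Methods with Optimally Few Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum reduces the cost of the power method from order $1/\Delta$ to order $1/\sqrt\Delta$ matrix–vector products, where $\Delta$ is the relative eigengap, provided that the location of the top of the spectrum is known. Otherwise this location must be measured with inner products, and on a parallel machine each measurement is a global synchronization. We determine how much measurement acceleration requires. In high dimension $d$, the optimal number of products for a method that evaluates $r$ inner products is
$$\Theta\big(\Delta^{-2^r/(2^{r+1}-1)}\log d\big),$$
with absolute constants. Thus the vanilla power method is optimal without inner products, one inner product gives the exponent $2/3$, and $\log_2\log(1/\Delta)\pm O(1)$ inner products are necessary and sufficient for the Lanczos rate. A staged momentum method attains the bound. The lower bound allows randomization, exact real arithmetic, arbitrary starting vectors and unlimited memory. We also determine the trade-off for batches of inner products, up to a factor $\sqrt{\log d}$. Finally, for three-term recurrences, the same exponents persist when each synchronization returns the entire Gram matrix of the iterates in finite precision.

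## 1 Introduction

Let $A\in\mathbb R^{d\times d}$ be positive semidefinite (PSD), with leading eigenvector $v_1$ and eigenvalues satisfying $\lambda_2\le(1-\Delta)\lambda_1$. From a random start, the vanilla power method approximates $v_1$ with $O(\Delta^{-1}\log d)$ matrix–vector products. The power method with momentum (Power+M) of De Sa et al. (2018),
$$q_{t+1}=Aq_t-\beta q_{t-1},\tag{1}$$
needs only $O(\Delta^{-1/2}\log d)$. For this, $2\sqrt\beta$ must lie below $\lambda_1$ at a relative distance of order $\Delta$.

Rabbani, Jain, Rajkumar and Huang (2021) proposed to delay the momentum. Their method, DMPower, first runs an unaccelerated phase that estimates $\lambda_2$, then sets $\beta$ once and switches to (1). They stress that a lower bound on the gap is much easier to supply than its location. Their bound on the length of the first phase, however, is of order $1/\Delta$.

This leaves two questions. How much acceleration can one measurement of the spectrum buy? How many measurements does full acceleration need?

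**Counting Spectral Knowledge.** A matrix-free method learns about the spectrum through inner products, so we count them as a resource. They are also the operations that synchronize all processors, and avoiding them is a main reason to prefer (1) to the Lanczos algorithm.

**Theorem 1 (Informal).** *In sufficiently high dimension, the optimal number of matrix–vector products for approximating $v_1$ with $r$ inner products is $\Theta(\Delta^{-\alpha_r}\log d)$, where*
$$\alpha_r=\frac{2^r}{2^{r+1}-1}.$$

| Inner products | 0 | 1 | 2 | 3 | $\log_2\log(1/\Delta)$ |
|---|---|---|---|---|---|
| Products, divided by $\log d$ | $\Delta^{-1}$ | $\Delta^{-2/3}$ | $\Delta^{-4/7}$ | $\Delta^{-8/15}$ | $\Delta^{-1/2}$ |

**Summary of Contributions.**

1. We give a momentum method that attains this trade-off without knowing the location of any eigenvalue (Theorem 2).
2. We prove a matching lower bound for all methods built from products, linear combinations and inner products (Theorem 3). It is tight up to absolute constants in the gap, the dimension, the accuracy and $r$ simultaneously.
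3. Both theorems cover $r$ synchronizations with $m$ inner products each. They then match within a factor $O(\sqrt{\log d})$.
4. For three-term recurrences with rounded inner products, we show that the exponents $\alpha_r$ persist even if all inner products among the iterates are returned (Theorem 4).

## 2 Related Works

**Choosing the Momentum.** De Sa et al. (2018) tune $\beta$ by trial runs. Austin, Pollock and Zhu (2024) update it from residual norms, and Aguié, Even and Massoulié (2026) propose a heuristic based on Rayleigh quotients. These two rules, like the first phase of DMPower, use inner products at every step.

Our update rule is classical in spirit. Hageman and Young (1981) estimate an extreme eigenvalue by solving a Chebyshev equation for an observed norm, and Golub and Kent (1989) use moments of Chebyshev iterates. What is new in our upper bound is the schedule and its optimality. The usual strategy of halving the uncertainty in $\lambda_1$, as in Garber et al. (2016), takes order $\log(1/\Delta)$ stages.

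**Query Lower Bounds.** The Lanczos algorithm needs $O(\Delta^{-1/2}\log d)$ products (Kuczyński and Woźniakowski, 1992). Simchowitz, El Alaoui and Recht (2018) proved this optimal when each product may be read in full. Bakshi and Narayanan (2023) prove related bounds using randomly rotated spectra with high multiplicities, a device we also use. To our knowledge, no earlier lower bound for the leading eigenvector depends on the number of inner products.

**Communication-Avoiding Methods.** An $s$-step Krylov method generates $s$ vectors by a short recurrence and obtains their Gram matrix in one synchronization. Rounding errors limit $s$; see Ballard et al. (2014). Solomonik et al. (2014) prove synchronization lower bounds for executing a given dependency graph. Our bounds concern the eigenvector problem itself.

**Limited Adaptivity.** The exponents $\alpha_r$ and the shape of our schedule also occur in batched bandits (Perchet et al., 2016). The proof of Theorem 3 follows the round elimination paradigm of Miltersen et al. (1998). The proof of Theorem 4 uses moment matching, a standard tool in statistical lower bounds.

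## 3 Accelerated Power Methods via Staged Momentum

**Problem Setup.** Throughout, $d\ge2$, $0<\Delta\le1/4$, $0<\epsilon\le1/2$, $r\ge0$ and $m\ge1$. A *$(T,r,m)$-method* holds any number of vectors in $\mathbb R^d$ and may do the following:

- load any explicit vector, and form any linear combination of held vectors, without limit;
- multiply a held vector by $A$, at most $T$ times;
- perform a *round*, at most $r$ times, in which it names up to $m$ pairs of held vectors and receives their exact inner products.

Its choices are measurable functions of a random seed and the numbers received. It outputs a held vector $q$, and *succeeds* if $q\ne0$ and $\sin^2\theta(q,v_1)\le\epsilon$. Reading a coordinate counts as an inner product. A method with $r$ inner products in total is a $(T,r,1)$-method.

Write $L=\log d$ and $L_\epsilon=\log(d/\epsilon)$. For $M\ge1$, define
$$H_\infty=\frac{L_\epsilon}{\sqrt\Delta},\qquad H_r(M)=\Big(\frac{L_\epsilon}{\Delta}\Big)^{\alpha_r}\Big(\frac LM\Big)^{1-\alpha_r}.$$
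All implied constants are absolute.

**Approach for Selecting $\beta$.** Run (1) with $\beta=\mu^2/4$ and $q_1=Aq_0/2$, without normalizing. Then $q_t=F_{\mu,t}(A)q_0$, where
$$F_{\mu,t}(x)=(\mu/2)^t\,\mathsf C_t(x/\mu),\qquad F_{0,t}(x)=x^t/2,$$
and $\mathsf C_t$ is the Chebyshev polynomial of degree $t\geq1$.

Suppose $\mu$ underestimates $\lambda_1$ with relative error $\delta$. The single number $\|q_t\|$ determines $F_{\mu,t}(\lambda_1)$ up to a factor polynomial in $d$. This locates $\lambda_1$ with error about $L\sqrt\delta/t$, until the Lanczos accuracy is reached. Better momentum therefore makes the next measurement sharper.

### 3.1 Staged Momentum Power Method (SMPower)

**Algorithm 1 (SMPower).** *Input:* $A$, $\Delta$, and phase lengths $t_1,\dots,t_{r+1}$.

1. Draw $q_0$ uniformly from the unit sphere and set $\mu\leftarrow0$.
2. For $j=1,\dots,r$:
   - compute $y\leftarrow\|F_{\mu,t_j}(A)q_0\|$;
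   - set $\mu\leftarrow\min\{x\ge\mu:F_{\mu,t_j}(x)\ge y\}$.
3. Return $F_{(1-\Delta)\mu,\,t_{r+1}}(A)q_0$.

**Complexity.** The algorithm uses $\sum_jt_j$ products, $r$ inner products and $O(1)$ vectors. The phase lengths, given in Appendix B, depend only on $d,\Delta,\epsilon,r$. For $r=1$ it is a delayed momentum method that measures only once.

## 4 Convergence Analysis

### 4.1 Upper Bound

**Theorem 2 (Convergence of SMPower).** *There is a $(T,r,m)$-method with*
$$T=O\big(H_\infty+H_r(\max\{1,m/L\})\big)$$
*and the following property. For every nonzero PSD matrix $A$, with probability at least $1-1/d$, at most an $\epsilon$ fraction of the squared norm of the output lies on eigenvalues at most $(1-\Delta)\lambda_1$. In particular, it succeeds when the relative gap is at least $\Delta$. For $m=1$ the method is SMPower.*

*Remark 1.* No gap between $\lambda_2$ and $\lambda_3$ is needed. A user who knows only the budget $T$ can take the smallest $\Delta$ that it affords.

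*Remark 2.* If $\lambda_1$ is given, $O(H_\infty)$ products suffice with no inner products. The term $H_r$ is the cost of not knowing it.

**Proof Sketch.** We choose the accuracies of the successive estimates so that the costs of the phases form a geometric series. The proof is in Appendix B.

### 4.2 Lower Bound

**Theorem 3 (Optimality).** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$d\ge(mL_\epsilon/\Delta)^{C(r+1)}\tag{2}$$
*and $T\le c\,(H_\infty+H_r(m))$. Then for every $(T,r,m)$-method there is a PSD matrix, with $\lambda_1\in[1,2]$ and relative gap at least $\Delta$, on which it succeeds with probability at most $1/10$.*

Under (2), the optimal cost with $r$ inner products is therefore $\Theta(H_\infty+H_r(1))$. For general $m$, the two bounds differ by a factor $O(L^{1-\alpha_r})=O(\sqrt L)$.

**Proof Sketch.** The hard spectrum has $r+1$ layers of rapidly decreasing multiplicity. Their right edges lie in nested random intervals that close in on $\lambda_1$. Each inner product tests the spectrum against a polynomial.

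*Averaging.* A polynomial can grow very quickly past one prescribed edge. A determinant argument shows that a low-dimensional space of polynomials cannot do so past most edges. The later layers therefore contribute little to the first round.

*Round elimination.* Small contributions could still be decoded from exact real answers. We absorb them exactly into the random fluctuations of the first layer. This removes one round and one layer, and leaves a problem of the same form. After $r$ eliminations the last edge is still unknown. The proof is in Appendices C and D.

### 4.3 Precision of the Inner Products

By Theorem 2, one round of about $L/\sqrt\Delta$ *exact* inner products gives the Lanczos rate. For three-term recurrences, rounding removes this advantage.

A *trajectory* is a sequence of held vectors with
$$x_{t+1}=(A-\sigma_tI)x_t-\beta_tx_{t-1},\qquad x_{-1}=0,\quad\sigma_t\in\mathbb R,\quad\beta_t\ge0,$$
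where $x_0$ is any held vector. Up to scaling, this covers all nonnegative momentum schedules, and the monomial, real Newton and Chebyshev bases of $s$-step methods.

In each round, a *$b$-bit $(T,r,m)$-method* names up to $m$ trajectories. It receives $x^\top y$ for **every** pair of vectors on them, each with an error of at most $2^{-b}\|x\|\|y\|$. All its other operations are exact and as before.

**Theorem 4 (Rounded Gram matrices).** *Assume (2), $b\ge L$ and $T\le c\,(H_\infty+H_r(mb^3))$. Then the conclusion of Theorem 3 holds for every $b$-bit $(T,r,m)$-method, for some admissible choice of the errors.*

SMPower needs its norms only up to a constant factor. For $m=1$, Theorem 4 is therefore tight within a factor $O(b^{3/2})$.

**Proof Sketch.** The zeros of the polynomials along a trajectory interlace. Hence all of these polynomials are simultaneously well behaved near a random edge. The later layers can then be moved behind that edge while matching $O(b)$ moments, which changes the Gram matrix by less than the rounding error. The proof is in Appendix E.

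**Corollary 5.** *Let $\Delta\to0$, $\log d\ge\log^2(1/\Delta)$ and $1/d\le\epsilon\le1/2$. Then $\log_2\log(1/\Delta)\pm O(1)$ inner products are necessary and sufficient to succeed with $O(\Delta^{-1/2}\log d)$ products. If $m$ and $b\ge L$ are polylogarithmic in $1/\Delta$, then $b$-bit methods need $(1-o(1))\log_2\log(1/\Delta)$ rounds to do so.*

*Proof.* Condition (2) holds for all $r\le\log_2\log(1/\Delta)$, and
$$H_r(M)/H_\infty=\Theta\big(\Delta^{-1/(2^{r+2}-2)}M^{\alpha_r-1}\big).$$
Apply Theorems 2–4. ∎

## 5 Conclusion

With $r$ inner products, the optimal exponent of the gap is $2^r/(2^{r+1}-1)$, and a momentum method that retunes $\beta$ from one norm at a time attains it.

The results have limits. The model excludes preconditioning and entrywise nonlinear operations, and it ignores overflow. Condition (2) is polynomial for fixed $r$, but slightly superpolynomial when $r\approx\log\log(1/\Delta)$. We do not know whether Theorem 4 extends to long recurrences when the vector operations are also rounded. We report no experiments.

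## Appendix A. Preliminaries and Facts

### A.1 Classical Results

**Fact 6 (Bernstein and Markov).** Let $f$ be a real polynomial of degree at most $D$, and let $I=[u,v]$.

1. For every $z\in\mathbb C$, $\ |f(z)|\le\exp\big(2D\sqrt{|z-v|/(v-u)}\big)\sup_I|f|$.
2. If $v\in h\mathbb Z$ and $h\le(v-u)/(4D^2)$, then $\sup_I|f|\le2\max_{h\mathbb Z\cap(u,v]}|f|$.

For $I=[-1,1]$, Bernstein's inequality gives the factor $e^{Dg}$, where $\cosh g=(|z-1|+|z+1|)/2\le1+|z-1|$. This yields part 1. Part 2 follows from Markov's inequality $\sup_I|f'|\le2D^2\sup_I|f|/(v-u)$. For real $z$, both parts extend by duality to polynomials with values in a Euclidean space.

**Fact 7 (Szegő, Theorem 3.3.3, with Favard's theorem).** Let $f_{-1}=0$, $f_0=1$ and $f_{t+1}=(x-\sigma_t)f_t-\beta_tf_{t-1}$, with $\sigma_t$ real and $\beta_t>0$. The zeros of each $f_t$ are real and simple. For $s>t$, a zero of $f_s$ lies between any two zeros of $f_t$.

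**Fact 8 (Jiang, 2006).** Take a $p\times k$ block of a Haar orthogonal $d\times d$ matrix, with $p,k=o(\sqrt d)$, and multiply it by $\sqrt d$. Its total variation distance from a standard Gaussian matrix tends to zero.

### A.2 Shifting a Wishart Matrix

**Lemma 9.** *Let $n\ge2k+20$, let $N$ be uniform on $\{n+1,\dots,2n\}$, and let $W=\sum_{i\le N}g_ig_i^\top$ with independent $g_i\sim\mathcal N(0,I_k)$. For real $s$ and symmetric $S$,*
$$d_{TV}(W+sI+S,\,W)=O(k^3)\Big(\frac{|s|}n+\frac{1+\|S\|_F}{\sqrt n}\Big).$$

*Proof.* First fix $N\geq n$ and call the sum $W_N$. Its density is $f(w)\propto(\det w)^{(N-k-1)/2}e^{-\operatorname{tr}w/2}$ on the positive definite cone. Extended by zero, it is $C^2$ with integrable derivatives, so $\int\partial_S^2f=0$. Also
$$\partial_S^2\log f=-\tfrac{N-k-1}2\operatorname{tr}\big((w^{-1}S)^2\big)\le0.$$
Therefore
$$J(S):=\mathbb E(\partial_S\log f)^2=\mathbb E|\partial_S^2\log f|\le\tfrac N2\|S\|_F^2\,\mathbb E\operatorname{tr}W_N^{-2}=O(k\|S\|_F^2/n).$$
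Here we used $\mathbb E\operatorname{tr}W_N^{-2}=\frac{k(N-1)}{(N-k)(N-k-1)(N-k-3)}$ (von Rosen, 1988).

It follows that $\int|\partial_Sf|\le\sqrt{J(S)}$ and $\int|\partial_S^2f|\le2J(S)$. By the first bound, a shift by $S$ costs $O(\sqrt{k/n}\,\|S\|_F)$ in total variation.

Next, $W_{N+1}-I=W_N+D$, where $D=g_{N+1}g_{N+1}^\top-I$ is independent of $W_N$, has mean zero, and satisfies $\mathbb E\|D\|_F^2=k(k+1)$. Taylor's formula gives
$$\int|\mathbb Ef(w-D)-f(w)|\,dw\le\mathbb EJ(D)=O(k^3/n).$$
For random $N$ we have $d_{TV}(N+1,N)=1/n$. Hence a shift of $W$ by $I$ costs $O(k^3/n)$. Apply this repeatedly to the integer part of $s$ (rounded toward zero), and add the remaining part of $sI$ to $S$. ∎

### A.3 The Scales

Given $M\ge1$, put $H=H_r(M)$ and $\xi=MH/L=(ML_\epsilon/(L\Delta))^{\alpha_r}\ge1$. Define
$$\eta_j=\xi^{-(2-2^{1-j})}\quad(0\le j\le r),\qquad\eta_{r+1}=\Delta.$$
Then $\eta_0=1$. Since $(1-2^{-r})\alpha_r=1-\alpha_r$, we have
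$$\frac{\sqrt{\eta_{j-1}}}{\eta_j}=\frac{MH}L\quad(1\le j\le r),\qquad\frac{\sqrt{\eta_r}}{\eta_{r+1}}=\frac H{L_\epsilon}.\tag{3}$$

## Appendix B. Proof of Theorem 2

Since $\Pr(|q_0^\top v_1|\le x)\le x\sqrt d$, we have $(q_0^\top v_1)^2\ge d^{-3}$ with probability at least $1-1/d$. The rest of the proof is deterministic.

Call $\mu\ge0$ *$\delta$-accurate* if $(1-\delta)\lambda_1\le\mu\le\lambda_1$. Fix such a $\mu$ and let $F=F_{\mu,t}$. We have $|F|\le F(\mu)$ on $[0,\mu]$, and $F$ increases beyond $\mu$. Thus $\|F(A)\|=F(\lambda_1)$.

For $x=\mu\cosh\phi\le\lambda_1$ we have $\tanh\phi\le\min\{\phi,\sqrt{2\delta}\}$. Using $\tanh y\ge y/(1+y)$,
$$\frac{d\log F}{d\log x}=\frac{t\tanh t\phi}{\tanh\phi}\ge\Big(\frac1{t^2}+\frac{\sqrt{2\delta}}t\Big)^{-1}.\tag{4}$$
The bound also holds for $\mu=0$, where the derivative is $t$ and $\delta\ge1$.

Consequently, if $e^{-\kappa}F(\lambda_1)\le y\le F(\lambda_1)$, the update in Algorithm 1 produces an estimate of accuracy
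$$\kappa\big(t^{-2}+\sqrt{2\delta}/t\big).\tag{5}$$

**Lemma 10.** *Let $M=\max\{1,m/L\}$ and $\delta'\le1$. One round turns a $\delta$-accurate estimate into a $\delta'$-accurate one, using $O\big(L/\sqrt{\delta'}+L\sqrt\delta/(M\delta')\big)$ products.*

*Proof.* We may assume $\delta\le1$. If $m<20L$, use $y=\|F(A)q_0\|$. Then $\kappa=3L/2$, and (5) gives the claim.

Otherwise let $m'=\min\{m,\lceil20L/\sqrt{\delta'}\rceil\}$ and $B=F(A)^2$. Measure $q_0^\top B^iq_0=\|F(A)^iq_0\|^2$ for $1\le i\le m'$, at a cost of $m't$ products. These numbers determine the largest Rayleigh quotient $y^2$ of $B$ over the vectors $p(B)q_0$ with $\deg p\le\nu:=\lfloor(m'-1)/2\rfloor$.

Put $\gamma=(4L/\nu)^2\le1/4$. If $\nu\ge d$, then $y^2=\|B\|$. If $\nu<d$, take $p(x)=\mathsf C_\nu\big(x/((1-\gamma)\|B\|)\big)$. Then $p(\|B\|)\ge\frac12e^{\nu\sqrt\gamma}=d^4/2$, so
$$y^2\ge(1-\gamma-4d^{-5})\|B\|\ge(1-2\gamma)\|B\|.$$
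Thus $\kappa=O(L^2/m'^2)$. By (5), accuracy $\delta'$ is reached with
$$m't=O\Big(m'+\frac L{\sqrt{\delta'}}+\frac{L^2\sqrt\delta}{m'\delta'}\Big).$$
The first term is $O(L/\sqrt{\delta'})$. So is the last when $m'<m$. ∎

Use the scales (3) with this $M$, and set the targets $\delta_j=4^{r-j}(\eta_j+\Delta)$. The initial estimate $\mu=0$ is $\delta_0$-accurate. Skip every phase with $\delta_j>1$. By Lemma 10 and (3), any other phase $j$ costs
$$O(2^{j-r})\Big(\frac L{\sqrt\Delta}+\frac{L\sqrt{\eta_{j-1}}}{M\eta_j}\Big)=O\big(2^{j-r}(H_\infty+H)\big).$$
These costs sum to $O(H_\infty+H)$.

In the last phase, $(1-\Delta)\mu$ is $(\eta_r+2\Delta)$-accurate and is at most $(1-\Delta)\lambda_1$. By (3), some
$$t=O\big(L_\epsilon\sqrt{\eta_r+\Delta}/\Delta\big)=O(H_\infty+H)$$
makes the right side of (4) at least $2L_\epsilon/\Delta$. Then $|F(x)|\le e^{-2L_\epsilon}F(\lambda_1)$ on $[0,(1-\Delta)\lambda_1]$. The fraction of squared norm on that interval is at most $d^3e^{-4L_\epsilon}\le\epsilon$. ∎

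## Appendix C. The Hard Distribution

### C.1 Parameters

Let $M=m$ for Theorem 3 and $M=mb^3$ for Theorem 4, and put $H=H_r(M)$. We may assume $T=\lfloor c(H_\infty+H)\rfloor$. We will bound the success probability on a random matrix, so we may fix the method's seed. On impossible sequences of answers, let the method act arbitrarily within its budget.

Let $k=T+2mr+1$, and let $\Gamma$ be the least power of two above $C_1(k+1/\Delta)$. We choose $c$ small, then $C_1$ large, then $C$ large. We have $H,H_\infty\le L_\epsilon/\Delta$, and (2) gives $r\le L$. So $\Gamma=O(mL_\epsilon/\Delta)$, and (2) implies
$$\Gamma^{800(r+1)}\le d,\qquad T\sqrt\Delta\ge2\log\Gamma.\tag{6}$$

*Easy case: $H\le4H_\infty$.* Set $R=0$ and $w_1=1$. Let $\delta_0=\delta_1$ be the power of two in $[2\Delta,4\Delta)$.

*Main case: $H>4H_\infty$.* Set $R=r$. For $0\le j\le r+1$, let $w_j=2^{j-r-1}$, and let $\delta_j$ be the power of two in $[2w_j^4\eta_j,4w_j^4\eta_j)$.

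In the main case, (3) gives $\eta_r>16\Delta$, and $\xi>4M/\sqrt\Delta$. For $1\le j\le r$ it follows that
$$\eta_{j-1}/\eta_j\ge\xi^{2^{1-r}}=\eta_r\xi^2\ge256M^2.$$
Hence $1\ge\delta_0\ge\dots\ge\delta_{r+1}\ge2\Delta$, and
$$\delta_{j-1}\ge8M^2\delta_j\qquad(1\le j\le r).\tag{7}$$
Moreover, $T\le2cH$ and $\delta_j/\sqrt{\delta_{j-1}}\le12w_j^2\eta_j/\sqrt{\eta_{j-1}}$. So (3) yields
$$\frac{T\delta_j}{\sqrt{\delta_{j-1}}}\le\frac{24c\,w_j^2L}M\quad(1\le j\le r),\qquad\frac{T\delta_{r+1}}{\sqrt{\delta_r}}\le24cL_\epsilon.\tag{8}$$

### C.2 The Matrix

Let $a_0=1$. For $j=1,\dots,R+1$, divide $[a_{j-1},a_{j-1}+\delta_{j-1}]$ into intervals of length $\delta_j$, and let $[a_j,a_j+\delta_j]$ be a uniformly random one. We call the $a_j$ the *edges*.

Put $h=\Gamma^{-2}$ and $X(a)=h\mathbb Z\cap(0,a]$. All the interval endpoints lie in $h\mathbb Z$. Define
$$n_{R+2}=1,\qquad n_j=\lceil\Gamma^{32}d^{w_j/10}\rceil\,n_{j+1}.$$
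The spectrum consists of the following parts.

- *Layer $j$, for $1\le j\le R+1$,* contains each $x\in X(a_j)$ with an independent multiplicity $N_{j,x}$, uniform on $\{n_j+1,\dots,2n_j\}$.
- *Layer $R+2$* contains only $\lambda_1=a_{R+1}+\delta_{R+1}$, with multiplicity one.
- All remaining eigenvalues are zero.

There are at most $\Gamma^3$ pairs $(j,x)$. Since $\sum_{j\geq1} w_j<2$, (6) shows that at most $d^{1/4}$ eigenvalues are nonzero. Also $\lambda_1\in[1,2]$, and the relative gap is at least $\delta_{R+1}/2\ge\Delta$.

Let $A=O\Lambda O^\top$, where $\Lambda$ carries this spectrum and $O$ is an independent Haar orthogonal matrix.

### C.3 What the Method Sees

Every held vector is an explicit vector plus a combination of earlier products. An explicit part matters only when the vector is multiplied, measured or output. These parts span at most $k$ dimensions. This also holds for $b$-bit methods, since the explicit parts along a trajectory are multiples of one vector.

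Orthonormalize these parts in order of use, and complete them to $u_1,\dots,u_k$. Each vector that is multiplied, measured or output has the form $\sum_lP_l(A)u_l$. Here $P$ is an $\mathbb R^k$-valued polynomial of degree at most $T$, determined by the earlier answers.

Each $u_l$ is determined by the layers and by $O^\top u_1,\dots,O^\top u_{l-1}$. By induction, conditionally on these data, $O^\top$ is a uniformly random isometry between the two orthogonal complements. Therefore $O^\top[u_1,\dots,u_k]$ is a uniform orthonormal frame, independent of the layers.

Let $y_i\in\mathbb R^k$ be its rows. Put $W_{j,x}=d\sum_iy_iy_i^\top$, summed over the copies of $x$ in layer $j$. View $W_j=(W_{j,x})_x$ as a matrix-valued measure, and write
$$\langle Q,W\rangle=\sum_x\operatorname{tr}(Q(x)W_x),\qquad W_{\ge j}=\sum_{i\ge j}W_i,\qquad W_{>j}=W_{\geq j+1}.$$
Since $\sum_{i\le d}y_iy_i^\top=I_k$, the inner product of the vectors with polynomials $P$ and $\bar P$ is
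$$P(0)^\top\bar P(0)+d^{-1}\langle Q,W_{\ge1}\rangle,\tag{9}$$
where $Q$ is the symmetric part of $P\bar P^\top-P(0)\bar P(0)^\top$.

By Fact 8, at a total variation cost of $1/100$, we may replace the rows $\sqrt d\,y_i$ belonging to nonzero eigenvalues by independent standard Gaussian vectors. We call this the *Gaussian model*. In it, given the edges, the $W_{j,x}$ are independent. For $j\le R+1$ they have the law in Lemma 9.

Let $\mathcal G$ be the event that
$$\|W_{j,x}-N_{j,x}I\|_F\le\Gamma^4\sqrt{n_j}\qquad\text{for all }j,x.\tag{10}$$
In the Gaussian model the left side has second moment at most $4k^2n_j\le\Gamma^2n_j$. So $\Pr(\mathcal G^c)\le\Gamma^{-3}$, for any values of the edges. On $\mathcal G$ we have $W_{j,x}\succeq\frac12n_jI$ for $j\le R+1$, and $W_{R+2,\lambda_1}\preceq2\Gamma^4I$.

### C.4 Three Lemmas

Call a measure on $X(a_j)$ *$j$-small* if its atoms have the form $s_xI+S_x$, with $|s_x|\le\Gamma^{-8}n_j$ and $\|S_x\|_F\le\Gamma^{-8}\sqrt{n_j}$.

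**Lemma 11 (Masking).** *In the Gaussian model, given the edges, adding a fixed $j$-small measure to $W_j$, where $j\le R$, changes its law by at most $\Gamma^{-2}$ in total variation.*

*Proof.* Sum Lemma 9 over at most $2\Gamma^2$ atoms. The total is $O(k^3\Gamma^{-6})\le\Gamma^{-2}$. ∎

For a polynomial $Q$ of degree at most $2T$ with values in a Euclidean space, put
$$\|Q\|_a^2=\sum_{x\in X(a)}|Q(x)|^2.$$
For grid points $1\le a<a+\delta\le2$ with $\delta\ge\Delta$, Fact 6 and (6) give
$$\sup_{[0,a]}|Q|\le2\|Q\|_a,\qquad\|Q\|_{a+\delta}\le\Gamma^2e^{4T\sqrt\delta}\|Q\|_a\le e^{5T\sqrt\delta}\|Q\|_a.\tag{11}$$

**Lemma 12 (Averaging).** *Fix $a_{j-1}$ and a nonzero space $V$ of such polynomials. Then*
$$\mathbb E_{a_j}\sup_{0\ne Q\in V}\log\frac{\|Q\|_{a_j+\delta_j}}{\|Q\|_{a_j}}\le5\dim V\cdot\frac{T\delta_j}{\sqrt{\delta_{j-1}}}.$$

*Proof.* Let $G(a)$ be the Gram matrix of a fixed basis of $V$ for the norm $\|\cdot\|_a$, and let $\Psi(a)=\frac12\log\det G(a)$. The matrices $G(a)$ are positive definite and increase with $a$. Thus all eigenvalues of $G(a_j)^{-1}G(a_j+\delta_j)$ are at least one, and the supremum is at most $\Psi(a_j+\delta_j)-\Psi(a_j)$.

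These increments telescope over the $\delta_{j-1}/\delta_j$ possible values of $a_j$. By (11), their sum is at most $5T\sqrt{\delta_{j-1}}\dim V$. ∎

Call the output polynomial $P$ *sharp* if $|P(\lambda_1)|>e^{L_\epsilon/40}\|P\|_{a_{R+1}}$.

**Lemma 13.** *On $\mathcal G$, an output that is not sharp fails.*

*Proof.* A zero output fails by definition. Otherwise, comparing layers $R+1$ and $R+2$ gives
$$\tan^2\theta(q,v_1)\ge\frac{n_{R+1}\|P\|_{a_{R+1}}^2}{4\Gamma^4|P(\lambda_1)|^2}\ge d^{1/10}e^{-L_\epsilon/20}=(d\epsilon)^{1/20}>2\epsilon.$$
Success would imply $\tan^2\theta(q,v_1)\le2\epsilon$. ∎

In the easy case $5T\sqrt{\delta_1}\le50cL_\epsilon$, so by (11) no output is sharp. This proves both lower bounds in that case, even with exact answers.

From now on we are in the main case. Lemma 12, (8) and Markov's inequality show that, for fixed $a_r$ and a fixed polynomial $P$,
$$\Pr_{a_{r+1}}(P\text{ is sharp})\le4800c.\tag{12}$$

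## Appendix D. Proof of Theorem 3

Work in the Gaussian model. Let $\mathcal P$ be the space of polynomials of degree at most $2T$ with values in the symmetric $k\times k$ matrices.

For $1\le j\le r+1$, define *game $j$* as follows. The edge $a_{j-1}$ is fixed, while the later edges and $W_j,\dots,W_{r+2}$ are random. A player has $r+1-j$ rounds. In each it chooses $m$ polynomials $Q\in\mathcal P$ and receives the numbers $\langle Q,W_{\ge j}\rangle$. It then outputs an $\mathbb R^k$-valued polynomial of degree at most $T$, and wins if that polynomial is sharp.

Let $\omega_j$ be the supremum of the winning probability over $a_{j-1}$ and over strategies. By (9), our method is a player of game 1. By (12), $\omega_{r+1}\le4800c$.

**Lemma 14 (Round elimination).** *For $1\le j\le r$,*
$$\omega_j\le\omega_{j+1}+4800c\,w_j+2\Gamma^{-2}.$$

*Proof.* Fix a deterministic strategy for game $j$. Let $V\subset\mathcal P$ be a nonzero space of dimension at most $m$ that contains its first-round queries. Equip the symmetric matrices with the Euclidean norm
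$$|B|^2=n_j^2(\operatorname{tr}B)^2+n_j\|B\|_F^2.$$
Let $\Pi:\mathcal P\to V$ be the orthogonal projection for the resulting norm $\|\cdot\|_{a_j}$.

*An exact identity.* The functional $Q\mapsto\langle\Pi Q,W_{>j}\rangle$ is represented, in the inner product of $\|\cdot\|_{a_j}$, by some $Q^*\in V$. Equivalently, it equals $\langle Q,Z\rangle$ for the measure
$$Z_x=n_j^2\big(\operatorname{tr}Q^*(x)\big)I+n_jQ^*(x),\qquad x\in X(a_j).$$
Set $\widetilde W=W_j+Z$. For every $Q\in\mathcal P$,
$$\langle Q,W_{\ge j}\rangle=\langle Q,\widetilde W\rangle+\langle Q-\Pi Q,\,W_{>j}\rangle.\tag{13}$$

*The shift is small.* By Lemma 12 and (8), except with probability $4800c\,w_j$,
$$\|Q\|_{a_j+\delta_j}\le d^{w_j/40}\|Q\|_{a_j}\qquad\text{for all }Q\in V.$$
Except with probability $\Gamma^{-3}$, (10) holds for all layers $i>j$. Assume both. Every atom of these layers lies in $X(a_j+\delta_j)$ and satisfies
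$$|\operatorname{tr}(Q(x)W_{i,x})|\le2n_i|\operatorname{tr}Q(x)|+\Gamma^4\sqrt{n_i}\,\|Q(x)\|_F\le2\Gamma^4\sqrt{n_{j+1}/n_j}\;|Q(x)|.$$
Summing over at most $\Gamma^3$ atoms gives
$$\|Q^*\|_{a_j}=\sup_{Q\in V,\ \|Q\|_{a_j}=1}|\langle Q,W_{>j}\rangle|\le\Gamma^8d^{w_j/40}\sqrt{n_{j+1}/n_j}\le\Gamma^{-8}.$$
By the formula for $Z_x$, the measure $Z$ is $j$-small.

*Removing the round.* The measure $Z$ is determined by the edges and $W_{>j}$. Given the edges, $W_j$ is independent of the later layers. By Lemma 11, the joint law of the edges, $\widetilde W$ and $W_{>j}$ is therefore within $4800c\,w_j+2\Gamma^{-2}$ of the joint law of the edges, $W_j$ and $W_{>j}$.

Under the second law, condition on $a_j$ and $\widetilde W$. The later edges and layers are then distributed as in game $j+1$. Answer all queries by the right side of (13). The first round needs no information about $W_{>j}$, because $Q=\Pi Q$ there. Each later query needs one query to $W_{>j}$, namely $Q-\Pi Q\in\mathcal P$. This is a strategy for game $j+1$, so it wins with probability at most $\omega_{j+1}$. ∎

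Summing over $j$ gives $\omega_1\le9600c+2r\Gamma^{-2}$. By Lemma 13, the success probability on the random matrix is at most
$$1/100+\Gamma^{-3}+\omega_1\le1/10.$$
Hence the same bound holds for some matrix in the support. ∎

## Appendix E. Proof of Theorem 4

Here $M=mb^3$. Let $\nu=\lceil4b\rceil$ and $\rho_j=5\nu^2\delta_j$ for $1\le j\le r$. By (7), $\rho_j\le\delta_{j-1}$. By (2), $b\ge L$ exceeds any required absolute constant.

Call a polynomial $P$ *$j$-tame* if
$$|P(z)|\le e^b\|P\|_{a_j}\qquad\text{for all complex }z\text{ with }|z-a_j|\le\rho_j.$$

### E.1 A Whole Trajectory Is Tame

**Lemma 15.** *Fix $a_{j-1}$ and the polynomials $P_t=f_tP_0$ of a trajectory, all of degree at most $T$. The probability over $a_j$ that some $P_t$ is not $j$-tame is*
$$O\Big(\frac{T\rho_j\log\Gamma}{b\sqrt{\delta_{j-1}}}\Big).$$

*Proof.* Write $a=a_{j-1}$, $\delta=\delta_{j-1}$ and $\rho=\rho_j$. We first treat nonzero scalar polynomials $\pi_t=f_t\pi_0$, with the stronger threshold $e^b/100$.

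*Counting zeros.* Call $t$ *visible* if $|\pi_t(z_0)|\ge\sup_{[0,a]}|\pi_t|$ for some $z_0$ with $|z_0-a|\le2\delta$. By (11), the required bound holds for every $t$ that is not visible. If there is a visible index, let $s$ be the last one. It does not depend on $a_j$.

For $x\ge\delta$, apply Jensen's formula to $\pi_s$ on the discs of radii $3x$ and $3ex$ about its point $z_0$. With Fact 6, this gives
$$\#\{\text{zeros of }\pi_s\text{ within distance }x\text{ of }a\}\le2T\sqrt{3ex+2\delta}\le7T\sqrt x.\tag{14}$$

Define
$$\Phi_t=\sum_{\zeta:\ \pi_t(\zeta)=0}\min\Big\{1,\frac\rho{|a_j-\zeta|}\Big\},$$
counting zeros with multiplicity. The edge $a_j$ is uniform on a grid of spacing $\delta_j\le\rho$ in an interval of length $\delta\le\Gamma\delta_j$. So any one zero contributes $O(\rho\log\Gamma/\delta)$ in expectation. A zero whose distance from $a$ lies in $(2^i\delta,2^{i+1}\delta]$, with $i\ge1$, contributes at most $\rho/(2^{i-1}\delta)$. Using (14) and summing over $i$,
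$$\mathbb E\Phi_s=O\big(T\rho\log\Gamma/\sqrt\delta\big).\tag{15}$$

*Interlacing.* We have $\Phi_t=\int_0^1\#\{\zeta:|a_j-\zeta|<\rho/y\}\,dy$. For $t\le s$, Fact 7 shows that any interval contains at most one more zero of $f_t$ than of $f_s$. The zeros of $\pi_0$ are common to $\pi_t$ and $\pi_s$. Hence $\Phi_t\le\Phi_s+1$. By continuity, this remains true when some $\beta_t$ vanish.

*From zeros to growth.* For $|z-a_j|\le\rho$ and any $\zeta\in\mathbb C$,
$$\log|z-\zeta|-\frac1\rho\int_{a_j-\rho}^{a_j}\log|x-\zeta|\,dx\le6\min\Big\{1,\frac\rho{|a_j-\zeta|}\Big\}.$$
Indeed, put $y=\rho/|a_j-\zeta|$. If $y\le1/2$, the left side is at most $\log\frac{1+y}{1-y}$. Otherwise it is at most $\log(3\rho)-\log(\rho/(2e))<3$.

Summing over the zeros and using (11), we obtain for all $t\le s$
$$|\pi_t(z)|\le2e^{6(\Phi_s+1)}\|\pi_t\|_{a_j}.$$
A violation of the threshold $e^b/100$ thus requires $\Phi_s\ge b/12$. Markov's inequality and (15) prove the scalar case.

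*Vector polynomials.* Let $g\sim\mathcal N(0,I_k)$ and $\pi_t=g^\top P_t$. For fixed $a_j$, $t$ and $z$, with probability at least $1/2$ we have both
$$|\pi_t(z)|\ge|P_t(z)|/10\qquad\text{and}\qquad\|\pi_t\|_{a_j}\le10\|P_t\|_{a_j}.$$
For the first inequality, use the larger of the real and imaginary parts of $P_t(z)$. For the second, use Markov's inequality. A vector violation therefore produces a scalar violation with probability at least $1/2$. By Fubini's theorem, its probability is at most twice the scalar bound. ∎

Now take $m$ fixed trajectories. By Lemma 15 and (8), all their polynomials are $j$-tame except with probability
$$O\big(c\,w_j^2\,mbL\log\Gamma/M\big)=O(c\,w_j).\tag{16}$$

### E.2 Coarse Answers

Let $x$ be a grid point of $(a_j,a_j+\delta_j]$, and let $Y_j=h\mathbb Z\cap(a_j-\nu^2\delta_j,a_j]\subset X(a_j)$. By Fact 6, $|f(x)|\le2e^2\max_{Y_j}|f|$ whenever $\deg f\le\nu$. By duality there are weights $c_{x,y}$ with
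$$f(x)=\sum_{y\in Y_j}c_{x,y}f(y)\quad(\deg f\le\nu),\qquad\sum_y|c_{x,y}|\le15.$$

Let $\mathcal I_j$ act on measures on $X(a_j+\delta_j)$ by keeping the atoms in $X(a_j)$ and redistributing the others with these weights. It depends only on $a_j$, and it preserves moments up to order $\nu$. Define
$$\widetilde W_{r+1}=W_{r+1}+W_{r+2},\qquad\widetilde W_j=W_j+\mathcal I_j\widetilde W_{j+1}\quad(j=r,\dots,1).$$

In the *coarse run* of the method, round $j$ is answered by (9) with $W_{\ge1}$ replaced by
$$W_1+\dots+W_{j-1}+\widetilde W_j.$$
These answers depend only on the layers and on the vectors $O^\top u_l$ used so far. Appendix C.3 therefore applies to the coarse run.

**Lemma 16.** *In the Gaussian model, except with probability $O(c)+2r\Gamma^{-2}$, the coarse run has the following properties. Every polynomial named in round $j$ is $j$-tame, for each $j$, and the output is not sharp.*

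*Proof.* Suppose (10) holds for the layers above $j$. Each $\mathcal I_i$ multiplies total mass by at most $15$. So the atoms of $\mathcal I_j\widetilde W_{j+1}$ have the form $s_xI+S_x$, with
$$|s_x|\le\sum_{i>j}15^{i-j}\,4\Gamma^2n_i\le\Gamma^3n_{j+1},\qquad\|S_x\|_F\le\sum_{i>j}15^{i-j}\,2\Gamma^6\sqrt{n_i}\le\Gamma^7\sqrt{n_{j+1}}.$$
This measure is $j$-small.

For $j=1,\dots,r$ in turn, condition on the edges and the layers above $j$, and replace $\widetilde W_j$ by a fresh copy of $W_j$. By Lemma 11 and (10), each replacement costs at most $2\Gamma^{-2}$. Thus the joint law of the edges and $\widetilde W_1,\dots,\widetilde W_r$ is within $2r\Gamma^{-2}$ of the joint law of the edges and $W_1,\dots,W_r$.

Since $W_i=\widetilde W_i-\mathcal I_i\widetilde W_{i+1}$, the answers of the rounds before round $j$ are determined by $a_1,\dots,a_{j-1}$ and $\widetilde W_1,\dots,\widetilde W_{j-1}$. Under the second law, $a_j$ is uniform given these data. Apply (16) for $j\le r$ and (12) for $j=r+1$, and sum. ∎

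**Lemma 17.** *On $\mathcal G$, the coarse answer in round $j$ for two vectors with $j$-tame polynomials has an admissible error.*

*Proof.* Let the vectors be $u,\bar u$, with polynomials $P,\bar P$, and put $K=\|P\|_{a_j}\|\bar P\|_{a_j}$. By telescoping, and because each $\mathcal I_i$ preserves the zeroth moment, the error equals
$$\frac1d\sum_{i=j}^r\big\langle P\bar P^\top,\ \widetilde W_{i+1}-\mathcal I_i\widetilde W_{i+1}\big\rangle.$$

For $i\ge j$, the disc $|z-a_i|\le4\nu^2\delta_i$ lies inside the disc $|z-a_j|\le\rho_j$. On it, $\|P\bar P^\top\|_F\le e^{2b}K$. By Cauchy's estimates, on $|z-a_i|\le\nu^2\delta_i$ the function $P\bar P^\top$ is within $4^{-\nu}e^{2b}K$ of its Taylor polynomial of degree $\nu$ at $a_i$. That polynomial contributes nothing to the error, since $\mathcal I_i$ preserves moments up to order $\nu$.

On $\mathcal G$ we have $\sum_{i,x}\|\widetilde W_{i+1,x}\|_F\le\Gamma^8n_1\le d$. The error is therefore at most $16\cdot4^{-\nu}e^{2b}K$.

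Layer $j$ alone gives $\|u\|^2\ge\|P\|_{a_j}^2/d$, and likewise for $\bar u$. So $K\le d\|u\|\|\bar u\|$, and the relative error is at most $16e^{3b}4^{-4b}\le2^{-b}$. ∎

To finish, choose the errors as follows. Give the coarse answer whenever it is admissible, and the exact answer otherwise.

By Fact 8, (10) and Lemma 16, the coarse run satisfies $\mathcal G$ and the conclusions of Lemma 16, except with probability
$$1/100+\Gamma^{-3}+O(c)+2r\Gamma^{-2}\le1/10.$$
When it does, Lemma 17 shows that the actual run coincides with the coarse run, and Lemma 13 shows that it fails. Averaging over the random matrix proves the theorem. ∎
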